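\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rch}{r_{\mathrm{ch}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Optimal Rate of Stable High-order Tuners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-order Tuners (HT) are momentum methods that are meant to remain stable when the regressors vary arbitrarily with time and to converge quickly when they are constant. In this paper, we determine how fast a stable tuner can be. We allow every algorithm that combines past normalized gradients with preassigned scalar coefficients, with any memory and any gain schedule. With one gradient per sample and condition number $\kappa$, the optimal asymptotic convergence factor is given by an explicit integral and equals $1-(\pi+o(1))/\kappa$. The best possible speed-up over gradient descent therefore tends to $\pi/2$. Every faster tuner diverges on a linear regression problem with two parameters. Conversely, a second-order HT with periodic gains comes arbitrarily close to the optimum and has a Lyapunov function for all time-varying smooth convex losses. If stability is required only for strongly convex losses, the optimum is again explicit and the speed-up tends to $2.799\ldots$. Finally, with $q\le\sqrt\kappa$ gradients per sample, the optimal factor is $\exp(-\Theta(q^2/\kappa))$.
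\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{arameter} estimation in adaptive control and in real-time learning places two demands on an update law. The estimates must stay bounded however the regressors vary, since the regressors are produced by a system that the designer does not know. The estimates should also converge quickly when the data are benign. Normalized gradient descent meets the first demand, and on a constant loss with condition number $\kappa$ its error decays like $e^{-rk}$ with $r\approx2/\kappa$. Momentum raises $r$ to order $1/\sqrt\kappa$ \cite{Nesterov}. This paper computes how much of that gain is compatible with stability.

High-order Tuners (HT), which go back to \cite{Morse}, were proposed in \cite{Gaudio} as a way to meet both demands for linear regression. Moreu and Annaswamy \cite{Moreu} extended the stability guarantee to smooth convex losses and to smooth and strongly convex losses. For constant regressors they proved a decay exponent that is below $1/(136\kappa)$, and they conjectured accelerated convergence. The simulation that supports the conjecture uses gains outside their stability range. Gibson \emph{et al.} \cite{Gibson} gave an HT with one gradient per sample and a wider range of time-varying gains, and suggested that a stable method with Nesterov's acceleration is unlikely to exist. For Nesterov's method itself, exponential growth under switching curvature appears in \cite{Attia}.

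The closest quantitative results concern time-invariant methods and gradients in a sector $[\mu,L]$. Lessard and Seiler \cite{Lessard} showed that gradient descent has the best rate that the sector condition can certify over the whole sector. A tuner, however, needs only to be stable over the large class, and to be fast on a small one. This formulation was studied for the heavy ball method by Ugrinovskii, Petersen and Shames \cite{UPS}, who showed that Polyak's tuning is globally convergent for $\kappa<3+2\sqrt2$, and for a three-parameter momentum family by Wu \emph{et al.} \cite{Wu}; see also \cite{VanScoy}. These works optimize within a fixed family. To our knowledge, the optimum over all orders and gain schedules has not been determined.

In this paper, we find this optimum for every $\kappa$, in both settings of \cite{Moreu}, for tuners with one gradient per sample. If stability is required for all time-varying convex losses, the optimal exponent is asymptotic to $\pi/\kappa$, and stability costs nothing if and only if $\kappa\le3$ (Theorem \ref{thm:convex}). If it is required only for strongly convex losses, the optimal exponent is asymptotic to $5.599\ldots/\kappa$, and the threshold is $3+2\sqrt2$ (Theorem \ref{thm:strong}). Both optima are approached by a new second-order HT (Theorem \ref{thm:lattice}). We also find the optimal order when several gradients per sample are allowed (Theorem \ref{thm:q}). This covers the two-gradient HT of \cite{Moreu}, and shows that no stabilizing gains give it an exponent of order $1/\sqrt\kappa$.

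The proofs use three known ideas. The first is the analysis of iterations through polynomials and potential theory \cite{Driscoll,Arjevani}. The second is the use of planar rotations and complex gains as worst cases \cite{Ryu,Goujaud}. The third is the lossless lattice factorization of filters \cite{Vaidyanathan}, which also underlies quantum signal processing \cite{Motlagh}. Our contribution is to turn that lattice into a tuner for nonlinear time-varying losses, and to solve the resulting extremal problem.

Section \ref{sec:prelim} states the problem. Section \ref{sec:smooth} develops the method and treats convex losses. Section \ref{sec:strong} treats strongly convex losses and tuners with several gradients per sample. Section \ref{sec:examples} gives numerical examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}
As in \cite{Moreu}, the losses $L_k$ share a minimizer $\theta^*\in\R^N$. The tuner works with the normalized losses $f_k=L_k/(1+H_k)$, where $H_k$ is a global bound on the Hessian of $L_k$. We write $\tilde\theta_k=\theta_k-\theta^*$.

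\begin{definition}
For $0\le\sigma<1$, $\F_\sigma$ is the class of twice continuously differentiable $f:\R^N\to\R$ with $\nabla f(\theta^*)=0$ and $\sigma I\le\nabla^2f\le I$.
\end{definition}

\begin{definition}\label{def:tuner}
A linear tuner with $q$ gradients per sample evaluates $\nabla f_k$ at $q$ successive points in iteration $k=0,1,\ldots$, and then outputs $\theta_{k+1}$. Each evaluation point and each output equals $\theta_0$ plus a linear combination of the gradients obtained so far. The coefficients are real numbers that are fixed in advance and may differ from one iteration to the next.
\end{definition}

Gradient descent, the heavy ball method, Nesterov's method and the HT of \cite{Gibson} are linear tuners with $q=1$, for any gain schedule, when all their states start at $\theta_0$. The HT of \cite{Moreu} is a linear tuner with $q=2$.

We use the following standard facts.
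\begin{itemize}
\item[(F1)] Let $v_k$ be subharmonic on $\C$ and locally uniformly bounded above. The upper semicontinuous regularization of $\limsup_k v_k$ is subharmonic, and equals $\limsup_k v_k$ outside a polar set \cite[Thm.~3.4.3]{Ransford}. Polar sets have zero area.
\item[(F2)] A subharmonic function on $\C$ that is nonpositive on an open disc is nonpositive on its closure \cite[Thm.~3.8.3]{Ransford}.
\item[(F3)] Let $v$ be subharmonic and bounded above on a domain with nonpolar boundary. If $\limsup v\le0$ at every boundary point outside a polar set, which may contain $\infty$, then $v\le0$ \cite[Thm.~3.6.9]{Ransford}.
\item[(F4)] If a real polynomial $P$ of degree at most $n$ has $|P|\le1$ on the unit circle, then $|P|^2+|Q|^2=1$ on the circle for some real polynomial $Q$ of degree at most $n$ (Fej\'er--Riesz, \cite[Lemma~6.1.3]{Daubechies}).
\end{itemize}

\subsection{Problem Statement}
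Fix $\kappa>1$, put $\mu=1/\kappa$, and let $\sigma\in\{0,\mu\}$. The coefficients of a tuner may depend on $\kappa$.

\begin{definition}
A tuner is $\sigma$-stable if there is a constant $C$ such that $\|\tilde\theta_k\|\le C\|\tilde\theta_0\|$ for all $k$, $N$, $\theta^*$, $\theta_0$ and all sequences $f_0,f_1,\ldots\in\F_\sigma$. Its exponent is the infimum of
\[
\liminf_{k\to\infty}\ -\frac1k\log\|\tilde\theta_k\|
\]
over all $N$, $\theta^*$, $\theta_0$ and all constant sequences $f_k\equiv f\in\F_\mu$.
\end{definition}

The Lyapunov functions of \cite[Thms.~2 and 3]{Moreu} give $0$-stability and $\mu$-stability, respectively. Our goal is to find the supremum $r^{(q)}_\sigma(\kappa)$ of the exponents of all $\sigma$-stable linear tuners with $q$ gradients per sample. We write $r_\sigma=r_\sigma^{(1)}$, and take $q=1$ until Section \ref{sec:q}.

The natural benchmark is the Chebyshev exponent
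\[
\rch(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
\]
which is optimal on quadratics when stability is not required. It equals $g(0)$, where $g$ is the Green function of the complement of $E=[\mu,1]$ with pole at infinity \cite{Driscoll}.

Let $D_\sigma\subset\C$ be the closed disc with diameter $[\sigma,1]$. The map
\begin{equation}\label{eq:w}
w(\lambda)=\frac{1+\sigma-2\lambda}{1-\sigma}
\end{equation}
sends $D_\sigma$ onto the closed unit disc. We put $w_0=w(0)$, so that $w_0=1$ if $\sigma=0$ and $w_0>1$ otherwise. The maximum of $|p|$ on a set $A$ is denoted by $\|p\|_A$.

\section{Smooth Loss Functions}\label{sec:smooth}
The first three subsections apply to both values of $\sigma$. The last one specializes to $\sigma=0$.

\subsection{Quadratic Losses}
On the constant scalar loss $\lambda\theta^2/2$, a linear tuner gives $\theta_k=p_k(\lambda)\theta_0$. Here $p_k$ is a real polynomial of degree at most $k$ with $p_k(0)=1$. If the exponent is at least $r'$, then
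\begin{equation}\label{eq:small}
\limsup_{k\to\infty}\frac1k\log|p_k(\lambda)|\le-r',\qquad\lambda\in E.
\end{equation}
Rotating regressors produce the values of the same polynomials at complex points.

\begin{lemma}\label{lem:disc}
For every interior point $\lambda$ of $D_\sigma$, there are $t\in(0,1-\sigma)$ and unit vectors $e_k\in\R^2$ such that the losses
\begin{equation}\label{eq:bad}
f_k(\theta)=\frac\sigma2\|\theta\|^2+\frac t2(e_k^T\theta)^2
\end{equation}
and the initial point $\theta_0=(1,0)^T$ give $\|\theta_k\|=|p_k(\lambda)|$ for all $k$.
\end{lemma}
\begin{proof}
Identify $\R^2$ with $\C$ and put $t=|\lambda-\sigma|^2/\re(\lambda-\sigma)$. Then $0<t<1-\sigma$, since $\lambda$ is interior to $D_\sigma$. Let $y$ be the evaluation point in iteration $k$. Let $e_k$ be the direction of $(\lambda-\sigma)y$, or any unit vector if $y=0$. Then $e_k^Ty=|y|\re(\lambda-\sigma)/|\lambda-\sigma|$, so $\nabla f_k(y)=\lambda y$. The tuner therefore runs the recursion that defines $p_k(\lambda)$.
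\end{proof}

For $\sigma=0$, \eqref{eq:bad} is the normalized loss of a linear regression problem with $\theta^*=0$ and regressors $\phi_k=\sqrt{t/(1-t)}\,e_k$ of constant norm.

\subsection{A Stable Tuner for General Smooth Convex Losses}
By Lemma \ref{lem:disc}, the polynomials of a stable tuner are bounded on $D_\sigma$. We now prove a converse, using the second-order tuner in Algorithm \ref{alg:lattice}. Its updates of $\bar\theta$ and $\theta$ have the same form as in \cite{Moreu}. The update of $\vartheta$ needs no second gradient.

\begin{algorithm}
\caption{Lattice HT}\label{alg:lattice}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\theta_0=\vartheta_0$, gain $\gamma$, $n$-periodic real gains $\beta_k$, $\alpha_k$
\FOR{$k=0,1,2,\ldots$}
\STATE $\bar\theta_k\leftarrow\theta_k-\gamma\nabla f_k(\theta_k)$
\STATE $\theta_{k+1}\leftarrow\bar\theta_k-\beta_k(\bar\theta_k-\vartheta_k)$
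\STATE $\vartheta_{k+1}\leftarrow\vartheta_k+\alpha_k(\bar\theta_k-\vartheta_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lattice}
Let $p$ be a real polynomial of degree at most $n$ with $p(0)=1$ and $\|p\|_{D_\sigma}\le1$, the inequality being strict if $\sigma>0$. Let $\|p\|_E<\rho<1$. Then there are gains for Algorithm \ref{alg:lattice}, nonzero $n$-periodic weights $c_k,d_k$, and $\epsilon>0$ such that
\[
V_k=c_k^2\|\theta_k-\theta^*\|^2+d_k^2\|\vartheta_k-\theta^*\|^2
\]
satisfies $V_0=\|\tilde\theta_0\|^2$ and, for every sequence $f_k\in\F_\sigma$,
\begin{equation}\label{eq:lyap}
V_{k+1}-V_k\le-\epsilon c_k^2\big(f_k(\theta_k)-f_k(\theta^*)\big).
\end{equation}
In particular, the tuner is $\sigma$-stable and $f_k(\theta_k)-f_k(\theta^*)\in\ell_1$. Its exponent is at least $\frac1n\log(1/\rho)$.
\end{theorem}
\begin{proof}
\emph{Factorization.} Define $P$ by $P(w(\lambda))=p(\lambda)/\|p\|_{D_\sigma}$. Then $P(w_0)=1$ if $\sigma=0$, and $P(w_0)>1$ if $\sigma>0$. Take $Q$ from (F4), and put $X=(P,Q)^T=\sum_{j=0}^nx_jw^j$ and $\Lambda(w)=\operatorname{diag}(w,1)$.

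The coefficient of $w^n$ in $X(1/w)^TX(w)=1$ gives $x_0^Tx_n=0$. Hence there is a rotation $G_n$ such that the first entry of $G_n^Tx_0$ and the second entry of $G_n^Tx_n$ vanish. Thus $X=G_n\Lambda X'$, where $X'$ has degree at most $n-1$ and unit norm on the circle. Induction gives the lattice factorization of \cite{Vaidyanathan},
\begin{equation}\label{eq:factor}
X(w)=G_n\Lambda(w)G_{n-1}\cdots\Lambda(w)G_0\,(1,0)^T,
\end{equation}
where $G_j$ is the counterclockwise rotation by an angle $\psi_j$.

\emph{Gains.} For a small $\epsilon>0$, define $\omega$ and $\gamma$ by the identity
\[
\omega(1-\gamma\lambda)=(1-\epsilon)w(\lambda)+\epsilon(1-\lambda).
\]
Put $(c_0,d_0)^T=G_0(1,0)^T$ and
\[
(c_{k+1},d_{k+1})^T=G_{k+1}(\omega c_k,d_k)^T,\qquad 0\le k\le n-2.
\]
These vectors are nonzero. So arbitrarily small changes of $\psi_0,\ldots,\psi_{n-1}$, made in this order, give $c_kd_k\ne0$ for all $k<n$. From now on, $P$ denotes the first entry of \eqref{eq:factor} with the changed angles.

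We can arrange that $P(\omega)\ge1$. If $\sigma>0$, this holds by continuity when $\epsilon$ and the changes are small. If $\sigma=0$, then $\omega=1$ and $P(1)=\cos(\psi_0+\cdots+\psi_n)$, and we change $\psi_n$ so as to preserve the sum. Now set
\[
\beta_k=-\frac{d_k\sin\psi_{k+1}}{c_{k+1}},\qquad
\alpha_k=\frac{\omega c_k\sin\psi_{k+1}}{d_{k+1}}
\]
for $k\le n-2$. Set $\beta_{n-1}=-d_{n-1}\sin\psi_n/P(\omega)$ and $\alpha_{n-1}=1-\beta_{n-1}$, so that $\vartheta_n=\theta_n$. Extend the gains and weights periodically.

\emph{Stability.} Since $\theta=\vartheta$ at the start of each period, it suffices to consider $k<n$. By convexity of the square, $\omega^2(1-\gamma\lambda)^2\le1-\epsilon\lambda$ on $[\sigma,1]$. Also $\nabla f_k(\theta_k)=A\tilde\theta_k$, where $A$ is an average of Hessians, so that $\sigma I\le A\le I$. Since $\tilde\theta_k^TA\tilde\theta_k\ge f_k(\theta_k)-f_k(\theta^*)$, we get
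\begin{equation}\label{eq:step}
\omega^2\|\bar\theta_k-\theta^*\|^2\le\|\tilde\theta_k\|^2-\epsilon\big(f_k(\theta_k)-f_k(\theta^*)\big).
\end{equation}
With the above gains, lines 4 and 5 of the algorithm read
\begin{equation}\label{eq:rot}
\begin{bmatrix}c_{k+1}\tilde\theta_{k+1}\\ d_{k+1}(\vartheta_{k+1}-\theta^*)\end{bmatrix}
=(G_{k+1}\otimes I)
\begin{bmatrix}\omega c_k(\bar\theta_k-\theta^*)\\ d_k(\vartheta_k-\theta^*)\end{bmatrix}
\end{equation}
for $k\le n-2$. Rotations preserve the norm, so \eqref{eq:step} gives \eqref{eq:lyap}. For $k=n-1$, the first block of the right side of \eqref{eq:rot} equals $P(\omega)\tilde\theta_n$. As $V_n=\|\tilde\theta_n\|^2\le P(\omega)^2\|\tilde\theta_n\|^2$, inequality \eqref{eq:lyap} holds in this case too.

\emph{Rate.} Let $f_k\equiv f\in\F_\mu$. Summing \eqref{eq:lyap} shows that $\theta_k\to\theta^*$. The map $\theta_0\mapsto\theta_n$ is differentiable. By \eqref{eq:factor} and \eqref{eq:rot}, its Jacobian at $\theta^*$ is the symmetric matrix $\hat p(\nabla^2f(\theta^*))$, where
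\[
\hat p(\lambda)=P(\omega(1-\gamma\lambda))/P(\omega).
\]
When $\epsilon$ and the changes of the angles are small, $\hat p$ is close to $p$ and $\|\hat p\|_E<\rho$. Hence $\|\tilde\theta_{(j+1)n}\|\le\rho\|\tilde\theta_{jn}\|$ for all large $j$. Finally, $c_k^2\|\tilde\theta_k\|^2\le V_{jn}=\|\tilde\theta_{jn}\|^2$ for $k\ge jn$.
\end{proof}

\subsection{A Certificate of Optimality}
It remains to find how small a polynomial with $p(0)=1$ can be on $E$ while it stays bounded on $D_\sigma$. The following definition describes the limit of $\frac1n\log|p|$ for the best such polynomials.

\begin{definition}\label{def:cert}
A continuous subharmonic function $u:\C\to\R$ is a certificate of level $r>0$ if:
\begin{itemize}
\item[(a)] $u(\lambda)=\log|\lambda|+O(1)$ at infinity, $u(0)=0$, $u\le0$ on $D_\sigma$, and $u=-r$ on $E$;
\item[(b)] $u$ is harmonic outside $E\cup K$ and vanishes on $K$, where $K$ consists of zero, one or two disjoint closed arcs of $\partial D_\sigma\setminus E$ of positive length;
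\item[(c)] if $0\in K$, then $0$ is not an endpoint of its arc, and $u$ is differentiable at $0$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:cert}
Suppose that $u$ is a certificate of level $r$. Then $r_\sigma(\kappa)=r$. More precisely:
\begin{itemize}
\item[(i)] Every linear tuner with exponent greater than $r$ has $\limsup_k\|\theta_k\|^{1/k}>1$ on some sequence of the form \eqref{eq:bad}.
\item[(ii)] The tuners of Theorem \ref{thm:lattice} have exponents arbitrarily close to $r$.
\item[(iii)] If $u$ is harmonic outside $E$, then $r=\rch(\kappa)$. Otherwise $r<\rch(\kappa)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let \eqref{eq:small} hold with $r'=r+\delta$, $\delta>0$, and suppose that the conclusion fails. By Lemma \ref{lem:disc}, $\limsup_k|p_k|^{1/k}\le1$ in the interior of $D_\sigma$. The closed sets $\{\lambda:|p_k(\lambda)|\le j2^k\text{ for all }k\}$, $j\ge1$, then cover this interior. By Baire's theorem, one of them contains a disc $|\lambda-z|\le\eta$. The maximum modulus principle for $p_k(\lambda)/(\lambda-z)^k$ outside this disc gives
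\[
|p_k(\lambda)|\le j2^k\max\{1,|\lambda-z|/\eta\}^k,\qquad\lambda\in\C.
\]
So (F1) applies to $\frac1k\log|p_k|$. It gives a subharmonic $v$ such that $v(0)\ge0$ and $v-u$ is bounded above. Outside a polar set, $v\le-r-\delta$ on $E$ and $v\le0$ in the interior of $D_\sigma$. The area mean inequality and (F2) give $v\le0$ on all of $D_\sigma$.

The set $\C\setminus(E\cup K)$ is a domain, and it is regular for the Dirichlet problem. Let $h$ be the bounded harmonic function on it with boundary values $1$ on $E$ and $0$ on $K$. It is positive in the domain. Applying (F3) to $v-u+\delta h$ gives
\begin{equation}\label{eq:compare}
v\le u-\delta h\qquad\text{on }\C\setminus E,
\end{equation}
where on $K$ this is just $v\le0$. If $0\notin K$, then $v(0)<0$, a contradiction.

If $0\in K$, then $h$ extends harmonically across the arc from either side by reflection, with nonzero normal derivative by Hopf's lemma. So $h(\lambda)\ge c\operatorname{dist}(\lambda,\partial D_\sigma)$ near $0$, for some $c>0$. On the circle $|\lambda|=t$, the mean of $h$ is thus at least $(2c/\pi+o(1))t$ as $t\to0$. The mean of $u$ is $o(t)$, by (c). By \eqref{eq:compare}, the mean of $v$ is negative for small $t$. This again contradicts $v(0)\ge0$.

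(ii) We work in the variable $w$. By (a), (b) and the Riesz decomposition, $u=c+\int\log|w-z|\,d\nu(z)$ for a constant $c$ and a compactly supported probability measure $\nu$. Draw $z_1,z_2,\ldots$ independently from $\nu$, and put $Q_n(w)=e^{nc}\prod_{j\le n}(w-z_j)$. By the strong law of large numbers, we can fix a draw for which the empirical measures converge weakly to $\nu$ and $\frac1n\log|Q_n(w_0)|\to0$.

Replace $\log|w-z|$ by its majorant $\max\{\log|w-z|,-T\}$. The truncated empirical potentials converge uniformly on the closed unit disc as $n\to\infty$. Their limits decrease to $u$ as $T\to\infty$, uniformly by Dini's theorem. So there are positive $\epsilon_n\to0$ with
\[
|Q_n(w_0)|\ge e^{-n\epsilon_n},\qquad |Q_n|\le e^{n(u+\epsilon_n)}\ \text{ on }|w|\le1.
\]
Put $\ell=\lceil n\sqrt{\epsilon_n}\rceil$ and $F_n(w)=(\frac{1+w}2)^\ell Q_n(w)$. Its degree is $n+o(n)$, and it satisfies the same two bounds.

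If $w_0>1$, then $|F_n(w_0)|>e^{n\epsilon_n}\ge\max_{|w|\le1}|F_n|$ for large $n$, and we put $t_n=0$. If $w_0=1$, let $e^{it_n}$, $|t_n|\le\pi$, maximize $|F_n|$ on the unit disc. Comparison with $w=1$ gives $\cos(t_n/2)^\ell\ge e^{-2n\epsilon_n}$, so $t_n\to0$.

In both cases, take the real parts of the coefficients of $F_n(e^{it_n}w)/F_n(e^{it_n}w_0)$. The resulting polynomial equals $1$ at $w_0$. Its modulus is at most $1$ on the closed unit disc, and less than $1$ there if $w_0>1$. By uniform continuity of $u$, its modulus on $w(E)$ is at most $e^{-n(r-o(1))}$. Theorem \ref{thm:lattice} now applies.

(iii) The function $u+r-g$ is bounded and subharmonic outside $E$, and tends to $0$ at $E$. By (F3) it is nonpositive, and it vanishes identically if it is harmonic. Otherwise it is negative, by the strong maximum principle. Its value at $0$ is $r-\rch(\kappa)$.
\end{proof}

\subsection{The Optimal Exponent}
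One family of functions gives the certificates for both values of $\sigma$. For $b\ge0$ and $m>0$, put
\[
B=\sqrt{1+b^2},\quad M=\sqrt{m^2+b^2},\quad S=S(x)=\sqrt{x^2+b^2},
\]
and
\begin{equation}\label{eq:R}
R(b,m)=\frac1B\int_0^m\frac{\sqrt{(M+B)(M+S)}}{S+B}\,\frac{dx}{\sqrt{m^2-x^2}}.
\end{equation}
On the Riemann sphere $\hat\C$, let $J=[m,+\infty]$. Let $\Gamma=[-ib,ib]$ if $b>0$, and $\Gamma=\emptyset$ if $b=0$.

\begin{lemma}\label{lem:U}
Suppose that $2mB\ge1$. There is a continuous subharmonic function $U$ on $\hat\C\setminus\{-1\}$, harmonic outside $\Gamma\cup J$, with the following properties:
\begin{itemize}
\item[(1)] $U(\zeta)=-\log|\zeta+1|+O(1)$ near $-1$;
\item[(2)] $U=0$ on $\Gamma\cup\{0\}$, and $U=-R(b,m)$ on $J$;
\item[(3)] $U\le0$ for $\re\zeta\ge0$;
\item[(4)] if $b>0$, then $U$ is not harmonic across $\Gamma$;
\item[(5)] if $2mB=1$, then $U$ is differentiable at $0$.
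\end{itemize}
\end{lemma}
\begin{proof}
We have $4B^2M^2-(B^2+b^2)^2=4B^2m^2-1$. The hypothesis therefore says that
\begin{equation}\label{eq:BM}
2BM\ge B^2+b^2,
\end{equation}
with equality if $2mB=1$. In particular, $2M\ge B$.

\emph{Construction.} Let $\xi(\zeta)=\zeta\sqrt{1+b^2/\zeta^2}$, with principal square roots throughout. For $b>0$ it maps $\hat\C\setminus\Gamma$ conformally onto $\hat\C\setminus[-b,b]$, and for $b=0$ it is the identity. It sends $J$ to $[M,+\infty]$ and $-1$ to $-B$, and $\xi'(-1)=1/B$. Hence
\begin{equation}\label{eq:Phi}
\Phi(\zeta)=\frac{\sqrt{M+B}}{B\,(\xi+B)\sqrt{M-\xi}}
\end{equation}
is holomorphic in $\Omega=\hat\C\setminus(\Gamma\cup J)$, except for a simple pole at $-1$ with residue $1$. It is bounded near $\Gamma$, is $O(|\zeta-m|^{-1/2})$ near $m$, and is $O(|\zeta|^{-3/2})$ at infinity.

On both sides of $\Gamma$, $\Phi$ is real and $d\zeta$ is imaginary. On both sides of $J$, $\Phi$ is imaginary and $d\zeta$ is real. The periods of $\Phi\,d\zeta$ around $\Gamma$ and around $-1$ are thus imaginary. So $U=-\re\int\Phi\,d\zeta$ is single-valued, extends continuously to $\Gamma$ and $J$, and is constant on each. We normalize it by $U(0)=0$. Since $M-S=(m^2-x^2)/(M+S)$, we have $\int_0^m\Phi\,dx=R(b,m)$. This proves (1) and (2).

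\emph{Subharmonicity.} The minimum principle in $\Omega$ gives $U\ge-R(b,m)$. So $U$ satisfies the submean inequality at every point of $J$.

At $\zeta=iy$ with $|y|<b$, put $s=\sqrt{b^2-y^2}$. Then $\xi=s$ on the right side of $\Gamma$ and $\xi=-s$ on the left side. Let $\Phi_+,\Phi_->0$ be the corresponding values of $\Phi$. The distributional Laplacian of $U$ on $\Gamma$ is the jump of its normal derivative, which is $\Phi_--\Phi_+$. This has the sign of
\begin{align*}
&(B+s)^2(M-s)-(B-s)^2(M+s)\\
&\qquad=2s(2BM-B^2-s^2)\ge2s(b^2-s^2),
\end{align*}
where we used \eqref{eq:BM}. The jump is thus nonnegative, and positive for $y\ne0$. The endpoints $\pm ib$ are removable because $U$ is continuous. So $U$ is subharmonic, and (4) holds. If $b>0$ and $2mB=1$, then $\Phi_+=\Phi_-$ at $y=0$. Hence $U(\zeta)=-\Phi_+(0)\re\zeta+o(|\zeta|)$, which proves (5). For $b=0$, (5) is immediate.

\emph{Sign.} For $y>b$ we have $\xi(iy)=i\tau$ with $\tau=\sqrt{y^2-b^2}$, and
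\[
\arg\Phi(iy)=\tfrac12\arctan(\tau/M)-\arctan(\tau/B).
\]
By concavity, the first term is at most $\arctan(\tau/(2M))$. Since $2M\ge B$, the argument lies in $(-\pi/2,0]$. Therefore $\frac{d}{dy}U(iy)=\im\Phi(iy)\le0$. By (2) and symmetry, $U\le0$ on the imaginary axis and at infinity. The maximum principle gives (3).
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:convex}
Let $m=1/(\kappa-1)$, $B=\max\{1,(\kappa-1)/2\}$ and $b=\sqrt{B^2-1}$. Then
\[
r_0(\kappa)=R(b,m),
\]
and statements (i) and (ii) of Theorem \ref{thm:cert} hold with this value. We have $r_0(\kappa)=\rch(\kappa)$ if and only if $\kappa\le3$. For $\kappa\ge3$,
\begin{equation}\label{eq:bounds}
\pi m\sqrt{\frac{1-2m^2}{1-m^2}}\le r_0(\kappa)\le\pi m\sqrt{1-m^2}.
\end{equation}
In particular, $\kappa\,r_0(\kappa)\to\pi$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
We have $2mB\ge1$, with equality if $\kappa\ge3$. The map $\zeta=\lambda/(1-\lambda)$ sends $D_0$ onto the closed right half-plane and $E$ onto $J$. It sends $0$ to $0$, and $\zeta+1=1/(1-\lambda)$. By Lemma \ref{lem:U}, $u(\lambda)=U(\lambda/(1-\lambda))$ is a certificate of level $R(b,m)$, with $K$ the preimage of $\Gamma$. It is harmonic outside $E$ exactly when $b=0$, that is, when $\kappa\le3$. Theorem \ref{thm:cert} gives all claims except \eqref{eq:bounds}.

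For $\kappa\ge3$ we have $B=1/(2m)$, $M=B-m$ and $2B(M+b)=(B+b)^2$. In \eqref{eq:R}, $S$ ranges over $[b,M]$. The function $(M+B)(M+S)/(S+B)^2$ decreases in $S$, because $2M\ge B$. Its values at $S=b$ and $S=M$ are
\[
\frac{M+B}{2B}=1-m^2,\qquad\frac{2M}{M+B}=\frac{1-2m^2}{1-m^2}.
\]
Since $\int_0^m(m^2-x^2)^{-1/2}dx=\pi/2$, we obtain \eqref{eq:bounds}.
\end{proof}

\begin{remark}
The constant can be seen in the variable $z=\kappa\lambda$. As $\kappa\to\infty$, the function $\kappa u/2$ tends to $-\re z$ in the left half-plane and to $-\re\arcsin z$ in the right half-plane. Gradient descent corresponds to $-\re z$ on both sides. The two differ at $z=1$ by the factor $\arcsin1=\pi/2$.
\end{remark}

\section{Smooth and Strongly-Convex Loss Functions}\label{sec:strong}
We now require stability only for sequences in $\F_\mu$, as in \cite[Thm.~3]{Moreu}. This admits more tuners, and the optimal exponent is larger.

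\subsection{One Gradient per Sample}
Put $x_0=(\kappa+1/\kappa)/2$ and
\begin{equation}\label{eq:T}
T(b)=\int_{x_0}^\infty\frac{\sqrt{2+2S/B}}{x^2-1}\,dx.
\end{equation}

\begin{theorem}\label{thm:strong}
If $\kappa\le3+2\sqrt2$, then $r_\mu(\kappa)=\rch(\kappa)$. Otherwise, the equation $T(b)=R(b,1)$ has a unique solution $b>0$, and
\[
r_\mu(\kappa)=\tfrac12R(b,1)<\rch(\kappa).
\]
In both cases, statements (i) and (ii) of Theorem \ref{thm:cert} hold with $r=r_\mu(\kappa)$. If $s_*=1.1623\ldots$ is the positive root of $s\arctan s=1$, then
\[
\lim_{\kappa\to\infty}\kappa\,r_\mu(\kappa)=\pi s_*\sqrt{1+s_*^2}=5.599\ldots.
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:U} applies with $m=1$ and any $b\ge0$, and then $M=B$. With $w$ as in \eqref{eq:w}, put
\[
\zeta(\lambda)=\frac{1+w^2}{1-w^2}.
\]
This map sends $D_\mu$ onto the closed right half-plane and $\lambda=0$ to $-x_0$, and $\zeta+1=2/(1-w^2)$. The preimage of $J$ is $E$. For $b>0$, the preimage of $\Gamma$ consists of the two arcs $w=e^{it}$, $|\cot t|\le b$. Integrating \eqref{eq:Phi} from $-\infty$ to $-x_0$ and using $S^2-B^2=x^2-1$, we find $U(-x_0)=T(b)-R(b,1)$. Consequently,
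\[
u(\lambda)=\tfrac12\big(U(\zeta(\lambda))-U(-x_0)\big)
\]
is a certificate of level $T(b)/2$ in each of two cases: when $b=0$ and $T(0)\ge R(0,1)$, and when $b>0$ and $T(b)=R(b,1)$.

Direct integration gives $T(0)=2\rch(\kappa)$ and $R(0,1)=2\log(1+\sqrt2)$. So the first case occurs exactly when $\kappa\le3+2\sqrt2$. For larger $\kappa$, note that
\[
R(b,1)=\int_0^1\sqrt{\frac{2}{B(S+B)}}\,\frac{dx}{\sqrt{1-x^2}}
\]
is continuous and strictly decreasing, and that $bR(b,1)\to\pi/2$ as $b\to\infty$. Also $1\le S/B\le x$ for $x\ge1$, so $T$ is continuous and bounded below by a positive constant. Hence $T(b)=R(b,1)$ for some $b>0$. By Theorem \ref{thm:cert}, every solution has $R(b,1)=2r_\mu(\kappa)$, so the solution is unique.

Now let $\kappa\to\infty$. The bound $S/B\le x$ shows that $T\to0$ uniformly in $b$. So the solution tends to infinity, and $bT(b)\to\pi/2$. Define $s>0$ by $x_0/b=2s\sqrt{1+s^2}$. Substituting first $x=by$ and then $y=2z\sqrt{1+z^2}$ in \eqref{eq:T} gives
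\begin{align*}
bT(b)&\sim\int_{x_0/b}^\infty\frac{\sqrt{2+2\sqrt{1+y^2}}}{y^2}\,dy\\
&=\int_s^\infty\Big(\frac1{z^2}+\frac1{1+z^2}\Big)dz=\frac1s+\frac\pi2-\arctan s.
\end{align*}
The last expression is strictly decreasing in $s$, so $s\to s_*$. Finally, $r_\mu(\kappa)\sim\pi/(4b)$ and $x_0\sim\kappa/2$, which gives the limit.
\end{proof}

\begin{remark}
The monotonicity of $V_k$ in Theorem \ref{thm:lattice} uses only that $\nabla f_k(\theta_k)=A\tilde\theta_k$ for some symmetric $A$ with $\sigma I\le A\le I$. This is the sector condition. Theorem \ref{thm:strong} therefore also gives the optimum among linear tuners that are stable for all time-varying sector-bounded gradients. In particular, the threshold $3+2\sqrt2$, found for the heavy ball method in \cite{UPS}, cannot be raised by any such tuner.
\end{remark}

\subsection{Several Gradients per Sample}\label{sec:q}
Lemma \ref{lem:disc} does not apply when one loss is evaluated at several points. Scalar losses still determine the order of the optimal exponent.

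\begin{theorem}\label{thm:q}
For $\kappa\ge4$ and $q\ge1$,
\[
\frac12\log\Big(1+\frac{q^2}{4\kappa}\Big)\le r_0^{(q)}(\kappa)\le r_\mu^{(q)}(\kappa)\le\frac{12q^2}{\kappa-1}.
\]
In particular, both exponents are $\Theta(q^2/\kappa)$ for $q\le\sqrt\kappa$.
\end{theorem}
\begin{proof}
The middle inequality holds because $\F_\mu\subset\F_0$.

\emph{Upper bound.} Run a $\mu$-stable tuner on the scalar losses $\lambda_j\theta^2/2$ from $\theta_0=1$. Then $\theta_k$ is a polynomial in $\lambda_0,\ldots,\lambda_{k-1}$ of degree at most $q$ in each variable, and it is bounded by $C$ on $E^k$.

Put $a=2q^2/(1-\mu)$. For a complex polynomial $F$ of degree at most $q$, Markov's inequality \cite{Borwein} states that $\|F'\|_E\le a\|F\|_E$. Iterating it and expanding $F$ at $\mu$ gives $|F(\lambda)|\le e^{a|\lambda-\mu|}\|F\|_E$ on $\C$. Apply this to one variable at a time, and set all the variables equal to $\lambda$. The response to a constant loss then satisfies
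\[
|p_k(\lambda)|\le Ce^{ka|\lambda-\mu|}.
\]
Suppose that the exponent is at least $r'$, so that \eqref{eq:small} holds. By (F1) there is a subharmonic $v\le a|\lambda-\mu|$ with $v(0)\ge0$, and with $v\le-r'$ on $E$ outside a polar set.

Consider the disc $|\lambda-\mu|<3\mu$ slit along $[\mu,4\mu]\subset E$. A branch of $z=\sqrt{(\lambda-\mu)/(3\mu)}$ maps it onto the upper half of the unit disc and sends $0$ to $i/\sqrt3$. The harmonic measure of the semicircle is $\frac2\pi\arg\frac{1+z}{1-z}$, which equals $2/3$ at this point. By (F3),
\[
0\le v(0)\le\tfrac23\cdot3a\mu-\tfrac13r'.
\]
Thus $r'\le6a\mu=12q^2/(\kappa-1)$.

\emph{Lower bound.} In iteration $k$, run $q$ steps of Nesterov's method of similar triangles \cite{Nesterov} on $f=f_k$, starting from $x_0=z_0=\theta_k$. With $A_i=i^2/4$ and $a_i=A_{i+1}-A_i$, the steps are
\begin{gather*}
y_i=\frac{A_ix_i+a_iz_i}{A_{i+1}},\qquad z_{i+1}=z_i-a_ig_i,\\
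x_{i+1}=\frac{A_ix_i+a_iz_{i+1}}{A_{i+1}},
\end{gather*}
where $g_i=\nabla f(y_i)$. We may assume $f(\theta^*)=0$. Since $a_i^2\le A_{i+1}$, smoothness and convexity give
\begin{align*}
A_{i+1}f(x_{i+1})&\le A_{i+1}f(y_i)-\tfrac12a_i^2\|g_i\|^2,\\
A_{i+1}f(y_i)&\le A_if(x_i)+a_ig_i^T(z_i-\theta^*).
\end{align*}
So $2A_if(x_i)+\|z_i-\theta^*\|^2$ is nonincreasing in $i$. Output
\[
\theta_{k+1}=\frac{z_q+\mu A_qx_q}{1+\mu A_q}.
\]
This is a convex combination of $z_1,\ldots,z_q$, so $\|\tilde\theta_{k+1}\|\le\|\tilde\theta_k\|$ for every $f\in\F_0$. For $f\in\F_\mu$, convexity of the squared norm gives
\[
(1+\mu A_q)\|\tilde\theta_{k+1}\|^2\le\|z_q-\theta^*\|^2+2A_qf(x_q)\le\|\tilde\theta_k\|^2.\qedhere
\]
\end{proof}

\begin{remark}
With $q=2$, any gains that make the HT of \cite{Moreu} stable, constant or not, give an exponent of at most $48/(\kappa-1)$. For such gains, the constant in the $\mathcal O(\log(1/\epsilon))$ iteration count of \cite[Conj.~1]{Moreu} is therefore at least of order $\kappa$. A stable linear tuner can have an exponent of order $1/\sqrt\kappa$ per sample if and only if $q$ is at least of order $\kappa^{1/4}$.
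\end{remark}

\section{Numerical Examples}\label{sec:examples}

\subsection{A Tuner of Period Two}
Let $\kappa=3$ and $\sigma=0$, so that $w=1-2\lambda$, and take $P(w)=(9w^2+6w-1)/14$. The construction of Theorem \ref{thm:lattice}, with $Q=\sqrt3(w-1)(3w-1)/14$ and $\epsilon=0$, gives
\[
\gamma=2,\quad(\beta_0,\alpha_0)=(\tfrac17,\tfrac97),\quad(\beta_1,\alpha_1)=(\tfrac14,\tfrac34).
\]
Stability can be checked by hand. With $\theta^*=0$, we have $\theta_1=(6\bar\theta_0+\theta_0)/7$ and $\vartheta_1=(9\bar\theta_0-2\theta_0)/7$. Since $\|\bar\theta_k\|\le\|\theta_k\|$ for all $f_k\in\F_0$,
\begin{align*}
\|\theta_2\|^2&\le\tfrac34\|\theta_1\|^2+\tfrac14\|\vartheta_1\|^2\\
&=\tfrac{27}{28}\|\bar\theta_0\|^2+\tfrac1{28}\|\theta_0\|^2\le\|\theta_0\|^2.
\end{align*}
On a constant quadratic with spectrum in $[1/3,1]$, each period multiplies the error by at most $1/7$. Two steps of gradient descent with the best constant step size give $1/4$.

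\subsection{Values of the Optimal Exponent}
Table \ref{tab:values} compares $r_0$ with the exponent $\log\frac{\kappa+1}{\kappa-1}$ of gradient descent and with $\rch$. For $\kappa>3$, the bounds \eqref{eq:bounds} determine all the digits shown.

\begin{table}[h]
\centering
\caption{Exponents with one gradient per sample}\label{tab:values}
\begin{tabular}{rccc}
\hline
$\kappa$ & Gradient descent & $r_0(\kappa)$ & $\rch(\kappa)$\\
\hline
3 & 0.693 & 1.317 & 1.317\\
11 & 0.182 & 0.313 & 0.622\\
101 & 0.0198 & 0.0314 & 0.200\\
1001 & 0.00200 & 0.00314 & 0.0632\\
\hline
\end{tabular}
\end{table}

\section{Summary}
We have determined the optimal exponent of stable linear tuners with one gradient per sample. For large $\kappa$, the speed-up over gradient descent is $\pi/2$ when stability is required for convex losses, and $2.799\ldots$ when it is required for strongly convex losses. Second-order tuners with periodic gains approach both values.

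The rates of these tuners hold from the first period for quadratic losses and asymptotically for other losses. We have not bounded the period or the size of the gains needed to come within a given distance of the optimum. The exact constant for $q\ge2$ also remains open. Rules that use matrix gains, or that choose their coefficients from the observed gradients, lie outside Definition \ref{def:tuner}, and our bounds do not apply to them.

\begin{thebibliography}{99}

\bibitem{Nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.

\bibitem{Morse} A. S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}. Birkh\"auser, 1992.

\bibitem{Gaudio} J. E. Gaudio, A. M. Annaswamy, J. M. Moreu, M. A. Bolender, and T. E. Gibson, ``Accelerated learning with robustness to adversarial regressors,'' in \emph{Proc. Learning for Dynamics and Control}, PMLR 144, 2021, pp. 636--650.

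\bibitem{Moreu} J. M. Moreu and A. M. Annaswamy, ``A stable high-order tuner for general convex functions,'' \emph{IEEE Control Syst. Lett.}, doi:10.1109/LCSYS.2021.3082875; arXiv:2011.09996.

\bibitem{Gibson} T. E. Gibson, S. Acharya, A. Parashar, J. E. Gaudio, and A. M. Annaswamy, ``On the stability of gradient descent with second order dynamics for time-varying cost functions,'' \emph{Trans. Mach. Learn. Res.}, 2025; arXiv:2405.13765.

\bibitem{Attia} A. Attia and T. Koren, ``Algorithmic instabilities of accelerated gradient descent,'' arXiv:2102.02167, 2021.

\bibitem{Lessard} L. Lessard and P. Seiler, ``Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate,'' in \emph{Proc. Amer. Control Conf.}, 2020, pp. 119--125.

\bibitem{UPS} V. Ugrinovskii, I. R. Petersen, and I. Shames, ``Global convergence and asymptotic optimality of the heavy ball method for a class of nonconvex optimization problems,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 2449--2454, 2022.

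\bibitem{Wu} A. X. Wu, I. R. Petersen, V. Ugrinovskii, and I. Shames, ``A generalized accelerated gradient optimization method,'' in \emph{Proc. Amer. Control Conf.}, 2024, pp. 1904--1908.

\bibitem{VanScoy} B. Van Scoy and L. Lessard, ``The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions,'' arXiv:2506.01168, 2025.

\bibitem{Driscoll} T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, ``From potential theory to matrix iterations in six steps,'' \emph{SIAM Rev.}, vol. 40, pp. 547--578, 1998.

\bibitem{Arjevani} Y. Arjevani and O. Shamir, ``On the iteration complexity of oblivious first-order optimization algorithms,'' arXiv:1605.03529, 2016.

\bibitem{Ryu} E. K. Ryu, R. Hannah, and W. Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol. 194, pp. 569--619, 2022.

\bibitem{Goujaud} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.

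\bibitem{Vaidyanathan} P. P. Vaidyanathan, ``Passive cascaded-lattice structures for low-sensitivity FIR filter design, with applications to filter banks,'' \emph{IEEE Trans. Circuits Syst.}, vol. 33, pp. 1045--1064, 1986.

\bibitem{Motlagh} D. Motlagh and N. Wiebe, ``Generalized quantum signal processing,'' \emph{PRX Quantum}, vol. 5, 020368, 2024.

\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Daubechies} I. Daubechies, \emph{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem{Borwein} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\end{thebibliography}

\end{document}
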